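# Dilations of Nonexpansive Mappings to Products of Resolvents and Projections, and Some Applications in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Systems of equilibrium problems and cyclic projection methods lead to products of resolvents, proximal mappings or metric projections. We ask which mappings are restrictions of such products when the factors may act on a larger Hilbert space. We prove that the restrictions of finite products of resolvents are exactly the averaged mappings. For $N\ge3$, every Lipschitz mapping with constant at most $\cos^N(\pi/N)$ is a restriction of a product of $N$ proximal mappings. If the domain is bounded and the inequality is strict, $N$ metric projections suffice. The constant cannot be increased. Among linear operators, we characterize the restrictions of finite products of orthogonal projections and find the least number of factors up to an absolute constant. For contractions on bounded subsets of $\mathbb R^d$, $d\ge2$, the least ambient dimension that always suffices is $2d$ for resolvents or proximal mappings, and $2d+1$ for metric projections. As an application, every nonexpansive mapping from a bounded subset of $\mathbb R^d$ into $\mathbb R^d$ is a uniform limit of products of projections onto half-spaces of $\mathbb R^{2d+1}$.

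**Keywords:** averaged mapping; resolvent; proximal mapping; cyclic projections; dilation; system of generalized equilibrium problems

**MSC:** 47H09; 47H05; 47A20; 47J25; 52A41

## 1. Introduction

Many iterative methods apply a few simple operators in a fixed order. The oldest example is the method of cyclic projections onto closed convex sets $C_1,\dots,C_N$. When the sets do not intersect, the fixed points of the product of the projections give rise to cycles. Cycles of two sets minimize a distance. Baillon, Combettes and Cominetti [1] proved that no universal functional plays this role for three or more sets.

Postolache, Nandal and Chugh [2], extending a problem of Ceng and Yao [3], introduced a much more general cyclic system. It asks for points $x_i\in C_i$, with $x_{N+1}=x_1$, such that
$$\Xi_i(x_i,y)+\langle A_ix_{i+1},y-x_i\rangle+\frac1{\theta_i}\langle x_i-x_{i+1},y-x_i\rangle\ge0,\qquad \forall y\in C_i,\quad i=1,\dots,N. \tag{1}$$
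Here the $\Xi_i$ are monotone bifunctions and the $A_i$ are inverse strongly monotone. They reduced (1) to a fixed point problem for a product of resolvents and forward steps, and solved it by a viscosity implicit rule. The only property of the product used in that argument is that it is averaged. This raises the converse question: which mappings are such products, and how much of the general fixed point problem is already present when $\Xi_i=0$ and $A_i=0$?

Work on nonlinear products has mostly gone from the factors to the product. The averagedness constant of a product is computed in [4] and shown to be tight in [5]; see also [6]. The converse direction has been studied for linear operators. Kuo and Wu [7] described the matrices that are products of orthogonal projections, and Oikhberg [8] treated operators of norm less than one on a separable Hilbert space. In norm one there is a further restriction, since the numerical range of such a product lies in a Stolz domain [9,10].

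Some enlargement of the space is unavoidable in a converse theorem. Resolvents on $\mathbb R$ are nondecreasing, so even $x\mapsto-x/10$ is not a product of them. We therefore let the factors act on a larger space, and require that their product agree with the given mapping on its domain. Put
$$\rho_N=\cos^N(\pi/N),\qquad N\ge3 .$$
Then $\rho_3=1/8$, $\rho_N\ge1-\pi^2/(2N)$ and $N(1-\rho_N)\to\pi^2/2$. We prove the following.

- Finite products of resolvents give exactly the averaged mappings. All $\alpha$-averaged mappings are obtained with $N\ge3$ factors if and only if $2\alpha-1\le\rho_N$ (Theorem 1).
- Every $\rho$-Lipschitz mapping with $\rho\le\rho_N$ is obtained from $N$ proximal mappings. If the domain is bounded and $\rho<\rho_N$, it is obtained from $N$ metric projections (Theorem 2). No gradient structure is assumed.
- A linear operator is obtained from finitely many orthogonal projections if and only if it is nonexpansive and satisfies one sector inequality (Theorem 3).
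- For $d\ge2$, the ambient dimensions $2d$ and $2d+1$ given by these constructions in $\mathbb R^d$ are optimal, even for approximation (Theorem 4).

Several ideas come from earlier work. Rotating a contraction through a space of twice the dimension is the "leapfrog" device of discrete geometry [11,12]. Belk and Connelly [13] showed that continuous contractions may need dimension $2d$, and our example for Theorem 4 is inspired by their simplex with flaps. The use of $\|x\|^2-\|Rx\|^2$ as a convex potential on the graph of $R$ comes from Fitzpatrick's function [14]; related constructions appear in proofs of Kirszbraun's theorem [15,16]. The angle argument that makes $\rho_N$ an upper bound is familiar from [5,17], and sector inequalities for linear contractions were studied by Arlinskii [18]. To our knowledge, the factorization theorems below and the optimal dimension $2d+1$ for projections are new.

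## 2. Preliminaries

All Hilbert spaces are real, and $D$ is a nonempty subset of a Hilbert space $H$. For a mapping $F$ and points $x,y$, we write $\Delta F=Fy-Fx$ and $\Delta x=y-x$. A *contraction* is a $\rho$-Lipschitz mapping with $\rho<1$.

A mapping $T:D\to H$ is *$\alpha$-averaged*, where $0<\alpha<1$, if $T=(1-\alpha)I+\alpha R$ with $R:D\to H$ nonexpansive. This is equivalent to
$$\|\Delta x\|^2-\|\Delta T\|^2\ge\frac{1-\alpha}{\alpha}\,\|\Delta x-\Delta T\|^2,\qquad \forall x,y\in D. \tag{2}$$

A *resolvent* on a Hilbert space $K$ is a mapping $J_B=(I+B)^{-1}$ with $B$ maximal monotone. Resolvents are defined on all of $K$ and are firmly nonexpansive. A *proximal mapping* is the resolvent of $\partial f$, where $f$ is proper, convex and lower semicontinuous. The *metric projection* $P_C$ onto a nonempty closed convex set is the proximal mapping of its indicator function. See [19] for these facts.

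**Definition 1.** Let $K$ contain $H$ as a closed subspace. A mapping $T:D\to H$ *dilates* to the product of $S_1,\dots,S_N:K\to K$ if
$$Tx=S_N\cdots S_1x,\qquad\forall x\in D.$$

In a direct sum, $H$ is identified with the first summand. No projection is applied after the product. Hence, if $T(D)\subset D$, the product and $T$ have the same orbits in $D$.

The first lemma collects standard interpolation facts.

**Lemma 1.** *Let $U,V:D\to K$. There is a mapping $S:K\to K$ with $S(Ux+Vx)=Ux$ for all $x\in D$, which can be chosen to be*

*(i) a resolvent, if $\langle\Delta V,\Delta U\rangle\ge0$ for all $x,y\in D$;*

*(ii) a proximal mapping, if some $\varphi:D\to\mathbb R$ satisfies $\langle Vx,\Delta U\rangle\le\Delta\varphi$ for all $x,y\in D$;*

*(iii) a metric projection, if $\langle Vx,\Delta U\rangle\le0$ for all $x,y\in D$.*

**Proof.** For (i), extend the monotone set $\{(Ux,Vx)\}$ to a maximal monotone operator. For (ii), put
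$$f(u)=\sup_{x\in D}\{\varphi(x)+\langle Vx,u-Ux\rangle\}.$$
Then $f(Ux)=\varphi(x)$ and $Vx\in\partial f(Ux)$. For (iii), project onto the closed convex hull of $U(D)$. $\square$

**Lemma 2.** *Suppose that $T:D\to H$ dilates to a product of $N$ resolvents. Put $A=I-T$ and $m(x,y)=\|x-y\|^2-\|Tx-Ty\|^2$.*

*(i) $T$ is $N/(N+1)$-averaged.*

*(ii) If $Tx-Ty=-\rho(x-y)$ for some $x\ne y$ and $\rho>0$, then $N\ge3$ and $\rho\le\rho_N$.*

*(iii) If the factors are proximal mappings, then*
$$\langle Ax-Ay,z-y\rangle\le\frac N2\big(m(x,y)+m(z,y)\big),\qquad\forall x,y,z\in D. \tag{3}$$

**Proof.** Put $u_0=x-y$, $u_j=S_j\cdots S_1x-S_j\cdots S_1y$ and $v_j=u_{j-1}-u_j$. Then $\langle u_j,v_j\rangle\ge0$, and
$$\sum_jv_j=Ax-Ay,\qquad m(x,y)=\sum_j\big(\|v_j\|^2+2\langle u_j,v_j\rangle\big). \tag{4}$$

(i) By (4), $m(x,y)\ge\|Ax-Ay\|^2/N$. Now use (2).

(ii) All $u_j$ are nonzero. The angle $\theta_j$ between $u_{j-1}$ and $u_j$ is less than $\pi/2$, and $\|u_j\|\le\cos\theta_j\,\|u_{j-1}\|$. The triangle inequality for angles gives $\sum_j\theta_j\ge\pi$, so $N\ge3$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we get $\rho\le\prod_j\cos\theta_j\le\rho_N$.

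(iii) Define $u_j',v_j'$ in the same way for the pair $(z,y)$. Adding the three subgradient inequalities for the $j$th factor along the cycle $y,x,z$ gives
$$\langle v_j,u_j'\rangle\le\langle v_j,u_j\rangle+\langle v_j',u_j'\rangle .$$
Since $z-y=u_j'+\sum_{i\le j}v_i'$, we obtain
$$\langle Ax-Ay,z-y\rangle\le\sum_j\big(\langle v_j,u_j\rangle+\langle v_j',u_j'\rangle\big)+\frac N2\sum_j\big(\|v_j\|^2+\|v_j'\|^2\big).$$
Together with (4), this proves (3). $\square$

For a closed convex set $C$, write $C^r=\{y:\operatorname{dist}(y,C)\le r\}$.

**Lemma 3.** *Every metric projection on $\mathbb R^k$ can be approximated, uniformly on any bounded set, by finite products of projections onto closed half-spaces.*

**Proof.** Let $C$ be the convex set and $E$ the bounded set. After intersecting $C$ with a ball that contains $P_C(E)$, we may assume that $C$ is compact. Fix $\varepsilon>0$ and $r_0>\varepsilon$ with $E\subset C^{r_0}$. For an integer $n$, put $h=(r_0-\varepsilon)/n$ and $r_i=r_0-ih$.

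Fix $i\in\{1,\dots,n\}$ and write $r=r_i$. Choose a polytope $L$ with $C^r\subset L\subset C^{r+h/2}$. Along cyclic projections onto the half-spaces defining $L$, the distance to $L$ decreases to zero [20]. By Dini's theorem, the convergence is uniform on compact sets. Hence some finite product $\Pi_i$ of projections onto half-spaces containing $C^r$ maps $C^{r+2h}$ into $C^{r+h}$.

Let $y\in C^{r+2h}$ and $y'=\Pi_iy$. Put $p=P_Cy$, $p'=P_Cy'$, $a=\|y-p\|$ and $a'=\|y'-p'\|$. If $a\le r$, then $y'=y$. Otherwise $a'\ge r$, because the boundary of each half-space is at distance at least $r$ from $C$.

We have $\|y'-z\|\le\|y-z\|$ for every $z$ in the ball with center $p$ and radius $r$. Expanding the squares and maximizing over $z$ gives
$$2r\|y-y'\|\le a^2-\|y'-p\|^2\le a^2-a'^2 .$$
Thus $0\le a-a'\le2h$ and $\|y-y'\|\le(a-a')(1+2h/\varepsilon)$. Since $P_C$ is firmly nonexpansive,
$$\|p-p'\|^2\le\|y-y'\|^2-(a-a')^2\le4h^2\big((1+2h/\varepsilon)^2-1\big).$$
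Summing these displacements over $i$, we find for $y\in E$ that
$$\|\Pi_n\cdots\Pi_1y-P_Cy\|\le\varepsilon+h+2r_0\big((1+2h/\varepsilon)^2-1\big)^{1/2}.$$
The right side is less than $2\varepsilon$ for large $n$. $\square$

## 3. Main Results

In the next two proofs, $\tau=\pi/N$ and $c=\cos\tau$. Both use the identities
$$\cos(j-1)\tau-c\cos j\tau=\sin\tau\sin j\tau,\qquad \sin(j-1)\tau-c\sin j\tau=-\sin\tau\cos j\tau. \tag{5}$$

**Theorem 1.** *A mapping $T:D\to H$ dilates to a finite product of resolvents if and only if it is averaged. Moreover, let $N\ge3$.*

*(i) If $T$ is $\alpha$-averaged and $2\alpha-1\le\rho_N$, then $T$ dilates to a product of $N$ resolvents on $H\oplus H$.*

*(ii) If $\rho_N<\rho<1$ and $D$ has at least two points, then the $\frac{1+\rho}2$-averaged mapping $-\rho I$ does not dilate to a product of $N$ resolvents on any space.*

**Proof.** The necessity of averagedness and part (ii) follow from Lemma 2. Since $\rho_N\to1$, it remains to prove (i).

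By (2), we may increase $\alpha$ so that $2\alpha-1=\rho_N$. Write $T=(1-\alpha)I+\alpha R$, and put $E=(I+R)/2$ and $Q=(I-R)/2$. Then
$$I=E+Q,\qquad T=E-\rho_NQ,\qquad 4\langle\Delta E,\Delta Q\rangle=\|\Delta x\|^2-\|\Delta R\|^2\ge0 .$$
For $0\le j\le N$, define $X_j:D\to H\oplus H$ by
$$X_j=\big(E+c^j\cos j\tau\;Q,\ \ c^j\sin j\tau\;Q\big).$$
Then $X_0=(I,0)$ and $X_N=(T,0)$. By (5),
$$V_j:=X_{j-1}-X_j=c^{j-1}\sin\tau\,\big(\sin j\tau\;Q,\ -\cos j\tau\;Q\big).$$
The terms in $\|\Delta Q\|^2$ cancel in the inner product, and therefore
$$\langle\Delta V_j,\Delta X_j\rangle=c^{j-1}\sin\tau\,\sin j\tau\,\langle\Delta E,\Delta Q\rangle\ge0 .$$
Lemma 1(i) gives resolvents $S_j$ with $S_jX_{j-1}=X_j$. $\square$

For contractions, the same constant is reached with much more special factors. For $\theta\in\mathbb R$, let
$$H_\theta=\{(\cos\theta\;z,\ \sin\theta\;z):z\in H\}\subset H\oplus H.$$

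**Theorem 2.** *Let $N\ge3$, let $\ell=\lfloor N/2\rfloor$, and let $T:D\to H$ be $\rho$-Lipschitz.*

*(i) If $\rho\le\rho_N$, then $T$ dilates to a product of $N$ proximal mappings on $H\oplus H$.*

*(ii) If $\rho<\rho_N$ and $D$ is bounded, then $T$ dilates to a product of $N$ metric projections on $H\oplus H\oplus\mathbb R^2$. It also dilates to a product of $N+\ell-1$ metric projections on $H\oplus H\oplus\mathbb R$.*

*In each case, the last $N-\ell$ factors are orthogonal projections onto subspaces, and the last factor is $P_H$. The constant $\rho_N$ cannot be increased in (i) or in the first assertion of (ii).*

**Proof.** The last statement follows from Theorem 1(ii).

**Step 1. The linear factors.** Put $\ell'=N-\ell-1$, so that $0<\ell'\tau\le\ell\tau\le\pi/2$. Let
$$a=\cos\ell\tau\,\cos\ell'\tau\ge0,\qquad b=\sin\ell\tau\,\sin\ell'\tau>0 .$$
Then $b-a=-\cos(N-1)\tau=c$. Define $R:D\to H$ by
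$$T=c^{N-1}(aI+bR).$$
The mapping $R$ is Lipschitz with constant $r=(c\rho/\rho_N+a)/b$. Thus $r\le1$ in case (i), and $r<1$ in case (ii). Put
$$X_jx=c^j\big(\cos j\tau\;x,\ \ \sin j\tau\;Rx\big),\qquad0\le j\le\ell .$$
The orthogonal projection of $X_\ell x$ onto $H_{\ell'\tau}$ is $(\cos\ell'\tau\;z,\ \sin\ell'\tau\;z)$ with $z=c^\ell(ax+bRx)$. Now project successively onto $H_{(\ell'-1)\tau},\dots,H_0=H$. Each of these projections multiplies $z$ by $c$. Hence $N-\ell$ linear projections take $X_\ell x$ to $(Tx,0)$. It remains to pass from $X_{j-1}$ to $X_j$ for $1\le j\le\ell$.

**Step 2. Proximal mappings.** By (5), the difference $V_j=X_{j-1}-X_j$ is
$$V_jx=c^{j-1}\sin\tau\,\big(\sin j\tau\;x,\ -\cos j\tau\;Rx\big).$$
Put
$$\kappa_j=c^{2j-1}\sin\tau\,\sin j\tau\,\cos j\tau\ge0,\qquad\varphi_j(x)=\frac{\kappa_j}2\big(\|x\|^2-\|Rx\|^2\big).$$
Then
$$\langle V_jx,\Delta X_j\rangle=\kappa_j\big(\langle x,\Delta x\rangle-\langle Rx,\Delta R\rangle\big)=\Delta\varphi_j-\frac{\kappa_j}2\big(\|\Delta x\|^2-\|\Delta R\|^2\big). \tag{6}$$
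The right side is at most $\Delta\varphi_j$. Lemma 1(ii) now proves (i).

**Step 3. Metric projections.** Let $D$ be bounded and $r<1$. Then $\varphi_j$ is bounded and $|\Delta\varphi_j|\le\kappa_jM\|\Delta x\|$, where $M=\sup_D\|x\|+\sup_D\|Rx\|$. For a large constant $\delta$, put $w_j=(\delta+2\varphi_j)^{1/2}$. Since $|\Delta w_j|\le\kappa_jM\|\Delta x\|/\inf w_j$, we can choose $\delta$ so that
$$|\Delta w_j|^2\le\kappa_j(1-r^2)\|\Delta x\|^2 .$$
Also, $w_j(x)\,\Delta w_j=\Delta\varphi_j-\frac12|\Delta w_j|^2$. Subtracting this from (6) gives
$$\langle V_jx,\Delta X_j\rangle-w_j(x)\,\Delta w_j\le0. \tag{7}$$

Let $e_j$ alternate between the two standard basis vectors of $\mathbb R^2$. Put $w_0=0$ and $\widetilde X_j=(X_j,w_je_j)$. Since $e_{j-1}\perp e_j$, the left side of (7) equals $\langle\widetilde X_{j-1}x-\widetilde X_jx,\Delta\widetilde X_j\rangle$. By Lemma 1(iii), a metric projection takes $\widetilde X_{j-1}$ to $\widetilde X_j$. The projection onto $H_{\ell'\tau}\oplus\{0\}$ in Step 1 removes the extra coordinates. This proves the first assertion of (ii).

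With only one extra coordinate, (7) gives a metric projection that takes $(X_{j-1},0)$ to $(X_j,w_j)$. After each of the first $\ell-1$ of these, insert the projection onto $H\oplus H\oplus\{0\}$. This proves the second assertion. $\square$

**Remark 1.** Boundedness cannot be omitted in Theorem 2(ii), for any number of factors. If $0\in C$, then $P_C(tx)/t$ is the projection of $x$ onto $C/t$. These sets decrease with $t$, so $P_C(tx)/t$ converges strongly as $t\to\infty$. Translating $C$ does not affect the limit. By nonexpansiveness, $S(tx)/t$ then converges for every finite product $S$ of metric projections. This fails for the $2\varepsilon$-Lipschitz mapping $x\mapsto\varepsilon x\sin\log(1+|x|)$ on $\mathbb R$.

For Lipschitz constant one, inequality (3) is an additional obstruction. For linear operators it is the only one.

**Theorem 3.** *For a bounded linear operator $T$ on $H$, the following are equivalent.*

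*(a) $T$ dilates to a finite product of orthogonal projections onto closed subspaces.*

*(b) $T$ dilates to a finite product of proximal mappings.*

*(c) $\|T\|\le1$ and, with $G=(I-T^*T)^{1/2}$, there is $\beta\ge1$ such that*
$$|\langle x-Tx,y\rangle|\le\beta\,\|Gx\|\,\|Gy\|,\qquad\forall x,y\in H. \tag{8}$$

*If $\beta\ge1$ is the least such constant, then the least number $N$ of factors in (a), or in (b), satisfies $\beta\le N\le10^6\beta$.*

**Proof.** Put $A=I-T$. Clearly (a) implies (b). Under (b), $T$ is nonexpansive, and (3) with base point $0$ gives
$$\langle Ax,y\rangle\le\tfrac N2\big(\|Gx\|^2+\|Gy\|^2\big).$$
Replacing $(x,y)$ by $(tx,\pm y/t)$ and minimizing over $t>0$ gives (8) with $\beta=N$. Now assume (c).

**Step 1. An adapted seminorm.** Define $M=\min\{\beta G^2,I\}$ by the functional calculus, and put $|x|=\langle Mx,x\rangle^{1/2}\le\|x\|$. Call an operator $E$ *$b$-bounded* if $|\langle Ex,y\rangle|\le b\,|x|\,|y|$ for all $x,y$. In that case $\|Ex\|\le b|x|$. The operator $M$ is $1$-bounded.

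Since $T$ and $T^*$ are nonexpansive, both $\|Ax\|^2$ and $\|A^*x\|^2$ are at most $2\langle Ax,x\rangle\le2\beta\|Gx\|^2$. Split $x=x'+x''$ according to the spectral subspaces of $\beta G^2$ for $[0,1]$ and $(1,\infty)$. Then $|x|^2=\beta\|Gx'\|^2+\|x''\|^2$. Using also (8) and $\|A\|\le2$, we get
$$|\langle Ax,y\rangle|\le\big(\sqrt\beta\|Gx'\|+\sqrt2\|x''\|\big)\big(\sqrt\beta\|Gy'\|+\sqrt2\|y''\|\big)\le3|x||y| .$$
Thus $A$ is $3$-bounded.

**Step 2. A path ending at $T$.** Let $\varepsilon=1/(2\beta)$ and, for $0\le t\le1$, put
$$Z(t)=(1-t)^2(I-\varepsilon M)+2t(1-t)(I-M)+t^2T .$$
The operator $I-Z(t)$ is $3$-bounded, so $|Z(t)h|\le4|h|$. The derivative $Z'(t)$ is $8$-bounded. Moreover,
$$\|(I-\varepsilon M)h\|^2\le\|h\|^2-\tfrac32\varepsilon|h|^2,\qquad\|(I-M)h\|^2\le\|h\|^2-|h|^2,\qquad\|Th\|^2\le\|h\|^2-2\varepsilon|h|^2 .$$
Since $1\ge\frac32\varepsilon+\frac14$, convexity of the squared norm gives
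$$\|Z(t)h\|^2\le\|h\|^2-\big(\tfrac32\varepsilon+\tfrac12t(1-t)\big)|h|^2. \tag{9}$$

Let $n=\lceil5\cdot10^5\beta\rceil$. Put $Z_{-1}=\Gamma_{-1}=I$ and, for $0\le j\le n$,
$$t_j=\sin^2\frac{j\pi}{2n},\qquad Z_j=Z(t_j),\qquad\Gamma_j=I-\varepsilon\Big(1+\frac j{4n}\Big)M .$$
We claim that, for $0\le j\le n$ and $x,h\in H$,
$$\|(Z_{j-1}-Z_j)x+Z_jh\|^2\le\langle(\Gamma_{j-1}-\Gamma_j)x,x\rangle+\langle\Gamma_jh,h\rangle. \tag{10}$$

For $j=0$, we have $0\le Z_0=\Gamma_0\le I$. Then (10) holds because the row operator $\big[(I-Z_0)^{1/2}\ \ Z_0^{1/2}\big]$ has norm at most one.

Let $j\ge1$, and put $s_j=\frac\varepsilon4+\frac12t_j(1-t_j)<1$. By (9),
$$\|Z_jh\|^2+s_j|h|^2\le\langle\Gamma_jh,h\rangle .$$
The operator $Z_{j-1}-Z_j$ is $\delta_j$-bounded with $\delta_j=8(t_j-t_{j-1})$. Since $\pi/(2n)\le\sqrt{s_j}$,
$$t_j-t_{j-1}\le\frac\pi{2n}\Big(2\sqrt{t_j(1-t_j)}+\frac\pi{2n}\Big)\le\frac{7\sqrt{s_j}}n .$$
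Hence the left side of (10) is at most
$$\|Z_jh\|^2+8\delta_j|x||h|+\delta_j^2|x|^2\le\langle\Gamma_jh,h\rangle+\frac{17\delta_j^2}{s_j}|x|^2\le\langle\Gamma_jh,h\rangle+\frac{17\cdot56^2}{n^2}|x|^2 .$$
By the choice of $n$, the last coefficient is at most $1/(8\beta n)$. Since $\Gamma_{j-1}-\Gamma_j=M/(8\beta n)$, this proves (10).

**Step 3. The projections.** We construct increasing Hilbert spaces $E_j$ and operators $Y_j:H\to E_j$ with $Y_j^*Y_j=\Gamma_j-Z_j^*Z_j$. Start with $E_{-1}=\{0\}$ and $Y_{-1}=0$.

By (10) with $h=x+y$, the bounded quadratic form
$$\langle\Gamma_{j-1}x,x\rangle+2\langle\Gamma_jx,y\rangle+\langle\Gamma_jy,y\rangle-\|Z_{j-1}x+Z_jy\|^2$$
on $H\oplus H$ is nonnegative. It therefore equals $\|Ux+U'y\|^2$ for some operators $U,U':H\to H\oplus H$. Since $\|Ux\|=\|Y_{j-1}x\|$, the map $Ux\mapsto Y_{j-1}x$ extends to a linear isometry $\iota$ from $H\oplus H$ into $E_j:=E_{j-1}\oplus(\operatorname{ran}U)^\perp$. Put $Y_j=\iota U'$.

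The operators $W_j=(Z_j,Y_j):H\to H\oplus E_n$ now satisfy
$$\langle W_{j-1}x,W_jy\rangle=\langle\Gamma_jx,y\rangle=\langle W_jx,W_jy\rangle .$$
Thus the orthogonal projection onto the closure of $\operatorname{ran}W_j$ takes $W_{j-1}x$ to $W_jx$. Finally, $W_{-1}x=x$ and $P_HW_nx=Tx$. We have used $n+2\le10^6\beta$ projections. $\square$

**Remark 2.** The class in Theorem 3 is strictly smaller than the class of averaged linear operators. Let $U$ be an orthogonal direct sum of plane rotations through angles $\theta_n\downarrow0$, and let $T=(I+U)/2$. Then $T$ is a resolvent. On the $n$th plane, $\|x-Tx\|=\|Gx\|=\sin(\theta_n/2)\|x\|$, so (8) fails.

We turn to the dimension of the larger space. Let $d\ge2$, let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and fix a unit vector $e$. Let $f(p)=|\langle p,e\rangle|$ on $\mathbb B$ and $f=+\infty$ elsewhere, and put
$$R=2J_{\partial f}-I,\qquad x_\pm=\pm\tfrac32e. \tag{11}$$
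The mapping $R$ is nonexpansive, and $R(p+q)=p-q$ whenever $q\in\partial f(p)$. In particular, $R0=0$ and $Rx_\pm=\mp e/2$. So $R$ reduces the distance between $x_+$ and $x_-$ from $3$ to $1$.

**Lemma 4.** *Suppose that $F:\mathbb R^d\to\mathbb R^k$ satisfies*
$$\|\Delta R\|\le\|\Delta F\|\le\|\Delta x\|\quad\forall x,y\in\mathbb R^d,\qquad\|Fx_+-Fx_-\|=2. \tag{12}$$
*Then $k\ge2d$. If $k=2d$, both $Fx_+$ and $Fx_-$ are interior points of the closed convex hull of $F(\mathbb R^d)$.*

**Proof.** If $R$ preserves distances on a convex set, then so does $F$, and hence $F$ is affine there. We apply this to three kinds of sets. For $\sigma=\pm1$, let $\mathbb B_\sigma=\{p\in\mathbb B:\sigma\langle p,e\rangle\ge0\}$.

First, $R(p+\sigma e)=p-\sigma e$ for $p\in\mathbb B_\sigma$. Therefore
$$F(p+\sigma e)=a_\sigma+U_\sigma p,\qquad p\in\mathbb B_\sigma,$$
where $U_\sigma:\mathbb R^d\to\mathbb R^k$ is a linear isometry.

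Second, $R(p+te)=p-te$ for $p\in\mathbb B\cap e^\perp$ and $|t|\le1$. Therefore $U_+=U_-$ on $e^\perp$, and $\|a_+-a_-\|=2$.

Third, $R((1+s)u+\sigma e)=(1-s)u-\sigma e$ for unit vectors $u\in\mathbb B_\sigma$ and $s\ge0$. Therefore
$$F((1+s)u+\sigma e)=a_\sigma+U_\sigma u+s\,n_\sigma(u),\qquad\|n_\sigma(u)\|=1 .$$
Applying (12) to two such rays and letting $s\to\infty$ gives $\|n_\sigma(u)-n_{\sigma'}(v)\|=\|u-v\|$. So $n_\sigma(u)=Wu$ for a single linear isometry $W:\mathbb R^d\to\mathbb R^k$.

Next, apply (12) to the points $(1+s)u+\sigma e$ and $p+\sigma'e$, where $p\in\mathbb B_{\sigma'}$. After squaring, the terms in $s^2$ agree. Comparing the terms linear in $s$ gives
$$\big|\langle Wu,\ a_\sigma-a_{\sigma'}+U_\sigma u-U_{\sigma'}p\rangle-(\sigma-\sigma')\langle u,e\rangle\big|\le1-\langle u,p\rangle. \tag{13}$$

Take $\sigma'=\sigma$ and $\sigma\langle u,e\rangle>0$, and let $p$ tend to $u$ along the unit sphere. The right side of (13) is of second order in $\|u-p\|$, so $U_\sigma^*Wu$ is parallel to $u$. A linear map with an open set of eigenvectors is scalar, so $U_\sigma^*W=\gamma_\sigma I$. Since $U_+=U_-$ on $e^\perp\neq\{0\}$, we have $\gamma_+=\gamma_-=:\gamma$, and $|\gamma|\le1$.

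Now take $\sigma=1$, $\sigma'=-1$, a unit vector $p\perp e$, and $u=\cos\theta\,p+\sin\theta\,e$ with $0\le\theta\le\pi/2$. Then (13) gives
$$|\langle u,\ W^*(a_+-a_-)-2e\rangle|\le2(1-\cos\theta).$$
Setting $\theta=0$, and then letting $\theta\downarrow0$, we get $\langle We,a_+-a_-\rangle=2$. Since $\|a_+-a_-\|=2$, it follows that $a_+-a_-=2We$.

If $|\gamma|=1$, then $U_\pm=\gamma W$ and $Fx_+-Fx_-=(2+\gamma)We$. This contradicts (12), so $|\gamma|<1$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}W)^\perp$. Then
$$\|\Pi U_\sigma p\|^2=(1-\gamma^2)\|p\|^2,$$
and hence $k-d\ge d$.

If $k=2d$, then $\Pi U_\sigma$ is a bijection onto $(\operatorname{ran}W)^\perp$. The closed convex hull of $F(\mathbb R^d)$ contains a ray in every direction $Wu$, so it is invariant under translations by $\operatorname{ran}W$. It therefore contains $a_\sigma+U_\sigma\mathbb B_\sigma+\operatorname{ran}W$. This set is a neighborhood of $Fx_\sigma=a_\sigma+U_\sigma(\sigma e/2)$. $\square$

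**Theorem 4.** *Let $d\ge2$, and let $R$ be given by (11). There are $\varepsilon>0$ and a closed ball $D\subset\mathbb R^d$ centered at $0$ such that $\sup_D\|Sx-Rx\|>\varepsilon$ whenever $S$ is*

*(i) a finite product of resolvents on $\mathbb R^k$, with $d\le k<2d$; or*

*(ii) a finite product of metric projections on $\mathbb R^k$, with $d\le k\le2d$.*

*Consequently, the least dimension in which all contractions on bounded subsets of $\mathbb R^d$ dilate is $2d$ for resolvents and proximal mappings, and $2d+1$ for metric projections.*

**Proof.** Suppose that the first assertion fails. Then, for infinitely many $n\ge3$, there are products $S_n$ of one fixed type on one fixed $\mathbb R^k$ with $\|S_nx-Rx\|\le1/n$ on $n\mathbb B$. In particular, $\|S_nx_+-S_nx_-\|<2$.

Let $S''$ be the first factor of $S_n$ after which the images of $x_\pm$ are at distance less than $2$. Let $S'$ be the product of the earlier factors, and put $y_\pm=S'x_\pm$. Thus
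$$\|y_+-y_-\|\ge2>\|S''y_+-S''y_-\| .$$

**Case 1. Resolvents.** By firm nonexpansiveness, the mapping $S''_t=(1-t)I+tS''$ satisfies $\|\Delta S''\|\le\|\Delta S''_t\|\le\|\Delta x\|$ for $0\le t\le1$. Choose $t$ with $\|S''_ty_+-S''_ty_-\|=2$, and put $F_n=S''_tS'$.

**Case 2. Metric projections.** Write $S''=P_C$. The points $P_{C^r}y_\pm$ depend continuously on $r\ge0$ and equal $y_\pm$ for large $r$. Also, $P_CP_{C^r}=P_C$. Let $r>0$ be the least number with $\|P_{C^r}y_+-P_{C^r}y_-\|=2$, and put $F_n=P_{C^r}S'$.

By the minimality of $r$, at least one of $y_\pm$ is at distance at least $r$ from $C$. Its projection lies on the boundary of $C^r$. Hence there are a sign $\sigma_n$ and a unit vector $\nu_n\in\mathbb R^k$ with
$$\langle\nu_n,F_nx-F_nx_{\sigma_n}\rangle\le0,\qquad\forall x\in\mathbb R^d. \tag{14}$$

In both cases, $\|\Delta S_n\|\le\|\Delta F_n\|\le\|\Delta x\|$ and $\|F_nx_+-F_nx_-\|=2$. By the Arzelà–Ascoli theorem, a subsequence of $F_n-F_n0$ converges locally uniformly to a mapping $F$ satisfying (12). Lemma 4 gives $k\ge2d$, which is a contradiction in Case 1.

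In Case 2, we must have $k=2d$. Passing to a further subsequence in (14), we obtain a hyperplane that supports $F(\mathbb R^d)$ at $Fx_+$ or at $Fx_-$. This contradicts the second part of Lemma 4.

Finally, for $\rho<1$ close to $1$, the contraction $\rho R$ is within $\varepsilon$ of $R$ on $D$. It therefore has no dilation of type (i) or (ii). Theorem 2 shows that the stated dimensions suffice. $\square$

## 4. Applications

### 4.1. Systems of Generalized Equilibrium Problems and Monotone Inclusions

When $\Xi_i=0$ and $A_i=0$, system (1) reads $x_i=P_{C_i}x_{i+1}$. This special case, with three sets, already contains every strongly monotone inclusion.

**Corollary 1.** *Let $B$ be maximal monotone and $\mu$-strongly monotone on $H$, with zero $x^*$. Let $\lambda\mu>7$, and let $D$ be a closed ball of positive radius centered at $x^*$. In $H\oplus H\oplus\mathbb R$ there are closed subspaces $C_1=H$ and $C_2$, and a closed convex set $C_3$, such that*
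$$P_{C_1}P_{C_2}P_{C_3}x=J_{\lambda B}x,\qquad\forall x\in D .$$
*Thus, from any starting point in $D$, the full sweeps of cyclic projections reproduce the proximal point algorithm. The corresponding system (1) has exactly one solution, and its first component is $x^*$.*

**Proof.** The resolvent $J_{\lambda B}$ maps $D$ into itself and is Lipschitz with constant $1/(1+\lambda\mu)<1/8$. Apply Theorem 2(ii) with $N=3$. The fixed point set of the product is a convex subset of $H$. It meets the neighborhood $D$ of $x^*$ only at $x^*$, so it equals $\{x^*\}$. $\square$

Corollary 1 complements the negative result of [1], since $B$ need not be a subdifferential.

**Remark 3.** One step of the viscosity implicit rule in [2] maps $x$ to the solution $x'$ of
$$x'=W\big(\alpha g(x)+(1-\alpha)S(\lambda x+(1-\lambda)x')\big).$$
Here $W$ and $S$ are nonexpansive, $g$ is a $\kappa$-contraction, and $\alpha,\lambda\in(0,1)$. The triangle inequality shows that $x\mapsto x'$ is Lipschitz with constant
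$$1-\frac{\alpha(1-\kappa)}{\lambda+\alpha(1-\lambda)}\le1-\alpha(1-\kappa).$$
By Theorem 2, on every bounded set this step dilates to $N$ metric projections as soon as $N>\pi^2/(2\alpha(1-\kappa))$.

### 4.2. Projections onto Half-Spaces and Lipschitz Networks

The projection onto a half-space has the form
$$y\mapsto y-\max\{0,\langle w,y\rangle-b\}\,w,\qquad\|w\|=1. \tag{15}$$
It is the basic step of relaxation methods for linear inequalities. It is also a residual layer with one neuron, of the kind used to build $1$-Lipschitz networks [21]. Density results for such networks among scalar-valued $1$-Lipschitz functions were proved in [22]. The next theorem treats vector-valued mappings in the Euclidean norm, and gives the least width for layers of the form (15) when $d\ge2$.

**Theorem 5.** *Let $D\subset\mathbb R^d$ be bounded, let $T:D\to\mathbb R^d$ be nonexpansive, and let $\varepsilon>0$. There are closed half-spaces $L_1,\dots,L_n$ of $\mathbb R^{2d+1}$ such that*
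$$\|P_{L_n}\cdots P_{L_1}x-Tx\|\le\varepsilon,\qquad\forall x\in D .$$
*For $d\ge2$, the dimension $2d+1$ cannot be lowered in general.*

**Proof.** Choose $\rho<1$ so that $\rho T$ is within $\varepsilon/2$ of $T$ on $D$. By Theorem 2(ii), $\rho T$ dilates to a finite product of metric projections on $\mathbb R^{2d+1}$. By Lemma 3, approximate each factor on the bounded image of $D$ under the preceding factors. All the mappings are nonexpansive, so the total error is at most the sum of the individual errors. The last assertion follows from Theorem 4(ii). $\square$

### 4.3. Periodic Subgradient Flows

Implicit rules for nonexpansive mappings have been used to find periodic solutions of evolution equations through their period maps [23]. In continuous time, the construction of Theorem 2 loses nothing in the Lipschitz constant.

**Theorem 6.** *Let $R:H\to H$ be nonexpansive. There are proper lower semicontinuous convex functions $f_t$ on $H\oplus H$, $0\le t\le\pi$, with the following property. For each $x\in H$, the problem*
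$$u'(t)\in-\partial f_t(u(t))\ \text{ a.e.},\qquad u(0)=(x,0),$$
*has a unique absolutely continuous solution, and $u(\pi)=(Rx,0)$.*

**Proof.** For $0\le t\le\pi/2$, put $u_x(t)=(\cos t\;x,\ \sin t\;Rx)$. As in (6),
$$\langle-u_x'(t),u_y(t)-u_x(t)\rangle\le\varphi_t(y)-\varphi_t(x),\qquad\varphi_t(x)=\tfrac12\sin t\cos t\,\big(\|x\|^2-\|Rx\|^2\big).$$
The proof of Lemma 1(ii) gives a function $f_t$ with $-u_x'(t)\in\partial f_t(u_x(t))$ for all $x$.

For $\pi/2<t\le\pi$, let $f_t$ be the indicator function of $H_{\pi-t}$, and put $u_x(t)=(-\cos t\;Rx,\ \sin t\;Rx)$. Then $u_x(t)\in H_{\pi-t}$ and $u_x'(t)\perp H_{\pi-t}$.

The two pieces join to form a Lipschitz solution that ends at $(Rx,0)$. Uniqueness follows from the monotonicity of $\partial f_t$. $\square$

## 5. Concluding Remarks

The treatment of system (1) in [2] uses only the averagedness of a product. Theorem 1 shows that, up to dilation, a finite product of resolvents has no further property. Theorem 2 shows that metric projections alone produce every contraction on a bounded set. The threshold $\cos^N(\pi/N)$ is sharp, and so are the dimensions $2d$ and $2d+1$ for $d\ge2$. Theorem 3 settles the linear case, including operators of norm one.

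These results are structural. The factors are built from the whole graph of the mapping, so they do not give a faster algorithm, and Theorem 5 gives no bound on the number of half-spaces. We have also not characterized the nonlinear mappings with Lipschitz constant one that dilate to products of proximal mappings. Inequality (3) is necessary for this. Whether it is sufficient for nonexpansive mappings defined on all of $H$, with possibly more factors, remains open.
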